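\documentclass[fleqn,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sk}{\mathbb{S}^k}
\newcommand{\Om}{\Omega}
\newcommand{\eps}{\varepsilon}
\newcommand{\Hm}{\mathcal{H}^{N-1}}
\newcommand{\m}{\mathfrak{m}}
\newcommand{\dv}{\operatorname{div}}

\title{Principal Curvatures of the Smooth Free Parts\\ of Optimal Convex Shapes: Sharp Bounds and Examples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider minimizers of $R(E(\Om),|\Om|)-P(\Om)$ among the convex subsets of $\R^N$ lying between two concentric balls, where $P$ is the perimeter and $E$ is a quadratic energy of an interior Dirichlet problem. Lamboley, Novruzi and Pierre proved that their Gauss curvature vanishes on the $C^2$ parts of the boundary away from the two spheres. We determine how far this can be improved on the $C^\infty$ parts whose faces do not touch the spheres. A germ of convex hypersurface of constant rank $k\geq1$ occurs in such a part, up to an affine map and for suitable data, if and only if its second fundamental forms along the flat leaf have no common eigendirection. Hence these parts are flat if $N=3,4$, while for $N\geq5$ the possible constant nonzero ranks are exactly $2,\dots,N-3$. The examples are unique global minimizers for a smooth potential. They may touch the inner sphere elsewhere; if $N\geq7$ and $k\leq N-4$, rank $k$ occurs with no contact at all.
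\end{abstract}

\section{Introduction}

This paper is about the smooth parts of the boundary of the solutions to
\begin{equation}\label{pb}
\min\big\{J(\Om)=R(E(\Om),|\Om|)-P(\Om),\quad \Om\subset\R^N\text{ open and convex},\ B_a\subset\Om\subset B_b\big\}.
\end{equation}
Here $B_a,B_b$ are balls centered at the origin, $R$ is smooth, and $E(\Om)$ depends on the solution of an elliptic equation in $\Om$ (see Section \ref{ss:class}). We ask how many principal curvatures must vanish on these parts and, more precisely, which hypersurfaces they can be.

In the plane, the boundary is polygonal away from the two circles \cite{LN,LNP12,LNP}. For $N\geq3$, Lamboley, Novruzi and Pierre \cite[Corollary 4.9]{LNP} deduced from their estimates of shape derivatives that the two-sided admissible perturbations of the gauge function of a solution form a finite-dimensional space. As a consequence, \emph{one} principal curvature vanishes on every $C^2$ part of the boundary inside the open shell. This extended a theorem of Bucur, Fragal\`a and Lamboley \cite[Theorem 4.5]{BFL}.

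Related results are known in $\R^3$ for Newton's problem. Solutions are not strictly convex \cite{BFK,LP}, some solution has no extreme point on its $C^1$ free parts \cite{P}, and certain conical parts are not optimal \cite{LWZ}. For the P\'olya--Szeg\H{o} capacity problem, an obstruction at a single boundary point was found recently \cite{ZZ}. We do not know of a published result for \eqref{pb} which forces a second curvature to vanish, or which realizes a prescribed curved hypersurface.

To go further, one has to set aside the faces which rest on the constraint. For instance, $\frac Na|\Om|-P(\Om)=\int_{\partial\Om}(x\cdot\nu/a-1)$ is nonnegative on admissible sets. It vanishes on the convex hull of $B_a$ and a point, whose conical part has $N-2$ positive curvatures. We therefore call a smooth boundary point \emph{free} if the whole face through it stays away from the two spheres. For $C^\infty$ free parts, we obtain the following.

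\begin{itemize}
\item At least \emph{two} principal curvatures vanish. If $N=3$ or $N=4$, all of them do. No regularity is assumed on the rest of the boundary.
\item This is optimal. If $N\geq5$ and $2\leq k\leq N-3$, there is a smooth function $\delta$ such that the unique minimizer of $\int_\Om\delta-P(\Om)$, in a suitable shell, has an open free part with exactly $k$ positive curvatures. No other $k\geq1$ occurs on an open free part.
\item In constant rank there is only one affine invariant local obstruction, and it is algebraic (Definition \ref{def:red}). Every germ which escapes it is affinely equivalent to a free part of an optimal shape.
\end{itemize}

The obstruction is not a consequence of the finite-dimension property (Remark \ref{rk:cyl}). We prove it by making the supporting hyperplanes oscillate. Oscillating variations are classical on strictly convex parts \cite{BFK,BFL}. Here they extend over whole faces and move the edges at which these faces end. For the examples, we use the familiar fact that multipliers of the convexity constraint are nonnegative weights on second derivatives in the flat directions \cite{Li,RC}. The new point is a rigidity estimate (Lemma \ref{l:rigid}): in the absence of the obstruction, such a multiplier controls the square of the $H^1$ norm of the perturbation. It can thus compensate for the concavity of $-P$.

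The results are stated in Section \ref{s:main}. Section \ref{s:nec} proves the obstruction, Section \ref{s:suf} constructs the optimal shapes, and Section \ref{s:app} applies both to the number of nonzero curvatures.

\section{Main results}\label{s:main}

\subsection{Class of problems}\label{ss:class}

Let $N\geq3$ and $0<a<b<\infty$. The energies are the interior ones of \cite[Section 2.1]{LNP}:
\[
E(\Om)=\int_\Om K(x,U,\nabla U),\qquad U\in H^1_0(\Om),\quad LU:=-\dv(\mathsf a\nabla U)+\mathsf b\cdot\nabla U+\mathsf cU=f .
\]
The matrix $\mathsf a$ is symmetric and uniformly elliptic, and $\mathsf c\geq0$. The integrand $K(x,U,q)$ is the sum of a polynomial in $U$ and a polynomial in $q$, both of degree at most two. All coefficients, and $f$, are in $W^{2,\infty}_{loc}(\R^N)$. Our examples only use $K=\delta(x)$ and $R(E,|\Om|)=E$.

Smooth means $C^\infty$. A point $x\in\partial\Om$ is a \emph{free smooth point} if $\partial\Om$ is smooth near $x$ and if its face, that is the intersection of $\overline\Om$ with the tangent hyperplane at $x$, is disjoint from $\partial B_a\cup\partial B_b$. These points form a relatively open set.

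\subsection{Reducible points}

Let $\omega$ be a smooth convex hypersurface whose second fundamental form $\mathrm{II}$ has constant rank $k\geq1$, and let $m=N-1-k$. It is classical that $\omega$ is foliated by open pieces of $m$-dimensional affine spaces, called leaves. The tangent hyperplane $T$ and the kernel $V$ of $\mathrm{II}$ are constant on each leaf. So the forms $\mathrm{II}_{x'}$, for $x'$ in one leaf, are scalar products on the same space $T/V$.

\begin{definition}\label{def:red}
A point $x\in\omega$ is \emph{reducible} if there is $\xi\in T/V$, $\xi\neq0$, such that the linear forms $\mathrm{II}_{x'}(\xi,\cdot)$ are proportional to each other for all $x'$ near $x$ in the leaf of $x$. Otherwise it is \emph{irreducible}.
\end{definition}

This notion is affine invariant. We express it in a variant of the Gauss parametrization \cite{DG}. Take coordinates $(z,y)\in\R^{k+1}\times\R^m$ in which $y(x)=0$ and $V=\{0\}\times\R^m$ at $x$. Near $x$, the sections $y=\text{const}$ of $\omega$ are positively curved. Let $h(\theta,y)$, $\theta\in\Sk$, be their support functions. The normal to $\omega$ is parallel to $(\theta,-\partial_yh)$, so $\mathrm{II}$ has rank $k+\operatorname{rank}\partial_y^2h$. Hence $h$ is affine in $y$. With $D$ the covariant derivative on $\Sk$, $\omega$ is parametrized by
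\begin{equation}\label{normal}
X(\theta,y)=(Dh+h\theta,\ y),\qquad h(\theta,y)=h_0(\theta)+y\cdot h'(\theta),\qquad h'=(h_1,\dots,h_m).
\end{equation}
Put $A_j=D^2h_j+h_jI$ and $A=A_0+\sum_{j\geq1} y_jA_j$. On $\theta^\perp\simeq T/V$, the form $\mathrm{II}$ is a positive multiple of $A^{-1}$. So $X(\theta,y)$ is reducible if and only if
\begin{equation}\label{red}
\text{there is }\beta\neq0\text{ such that }A_j(\theta)\beta\in\R\,A_0(\theta)\beta\ \text{ for }j=1,\dots,m,
\end{equation}
that is, if the matrices $A_0^{-1}A_j$ have a common eigenvector. We then also call $\theta$ reducible.

\subsection{Statements}

\begin{theorem}[obstruction]\label{th:nec}
Let $\Om_0$ solve \eqref{pb}, with $E$ as in Section \ref{ss:class}. Let $x_0$ be a free smooth point near which $\mathrm{II}$ has constant rank $k\geq1$. Then $x_0$ is irreducible.
\end{theorem}

\begin{theorem}[examples]\label{th:suf}
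Let $a=1$, and let $b$ be large enough, depending only on $N$. Let $x_0$ be an irreducible point of a smooth convex hypersurface $\omega\subset\R^N$ of constant rank. Then there is $\delta\in C^\infty(\R^N)$ such that \eqref{pb}, with $J(\Om)=\int_\Om\delta-P(\Om)$, has a unique solution $\Om_0$, and an invertible affine map sends a neighborhood of $x_0$ in $\omega$ onto an open set of free smooth points of $\partial\Om_0$.
\end{theorem}

\begin{corollary}\label{cor}
Consider the problems \eqref{pb} with $E$ as in Section \ref{ss:class}.
\begin{itemize}
\item[i)] At a free smooth point of a solution, at most $N-3$ principal curvatures are positive. If $N=3$ or $N=4$, none is.
\item[ii)] Let $k\geq1$. Some problem has a solution with a nonempty open set of free smooth points of rank $k$ if and only if $2\leq k\leq N-3$.
\item[iii)] If $N\geq7$ and $2\leq k\leq N-4$, this solution can be chosen with its whole boundary in $\{a<|x|<b\}$.
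\end{itemize}
\end{corollary}

We do not decide whether contact with the spheres can be avoided in the remaining cases of ii). We do not treat parts which are only $C^2$, or exterior problems.

\section{The obstruction}\label{s:nec}

\subsection{Description of the method}

We move the tangent hyperplanes of a $k$-dimensional patch of size $r$, with amplitude $t$ and wavelength $\sqrt t$. This increases the perimeter by about $tr^k$, which is of \emph{first} order in $t$. The other first order terms are linear in the displacement. At a reducible point, we can arrange that the mean displacement over one period is $O(tr)$ on almost all of each face. These terms are then negligible when $r$ is small.

In this section $u$ is the gauge function of $\Om_0$. Fix $\rho\in C_c^\infty(0,\infty)$ with $\rho\geq0$, $\rho(1)>0$ and $\int\rho(\tau)\tau^{N-1}d\tau=1$. By the coarea formula, a convex set with gauge $\tilde u$ has perimeter $\int|\nabla\tilde u|\rho(\tilde u)\,dx$. We set
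\[
d\m=\rho(u)\,dx,\qquad \nu=\nabla u/|\nabla u|,\qquad H=\rho(u)\dv\nu .
\]
Since $1/b\leq|\nabla u|\leq1/a$, the field $\nu$ is locally $BV$, and $H$ is a measure with $0\leq H\leq C|D^2u|$.

\subsection{Expansion of the energy}

\begin{lemma}\label{l:energy}
Let $F(\Om)=R(E(\Om),|\Om|)$. There is $g\in\bigcap_{q<\infty}L^q(\m)$ such that
\[
F(\tilde\Om)-F(\Om_0)=\int g\,(\tilde u-u)\,d\m+O(t^{6/5})
\]
for small $t$ and all convex sets $\tilde\Om$ whose gauge satisfies $|\tilde u-u|\leq t|x|$.
\end{lemma}

\begin{proof}
The volume is the case $K=1$, so it suffices to treat $E$. Let $U_0$ be the state in $\Om_0$, and let $\varphi\in H^1_0(\Om_0)$ solve $L^*\varphi=\partial_UK-\dv\partial_qK$, with $K$ evaluated at $U_0$. By \cite[Proposition 3.5 and proof of Proposition 3.10]{LNP}, $U_0\in W^{1,\infty}$ and $\varphi\in W^{1,q}$ for all $q<\infty$. On a convex domain, Dirichlet solutions with Lipschitz coefficients and $L^2$ data are in $H^2$ \cite[Theorem 3.2.1.2]{G}. Hence $U_0\in H^2$, and then $\varphi\in H^2$.

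Let $I+Z:\Om_0\to\tilde\Om$ be bi-Lipschitz with bounded constants, and with $\|Z\|_{H^1}$ small. As in \cite{LNP}, we transport the problem to $\Om_0$. This gives a bilinear form $\mathfrak b_Z$, a right-hand side $f_Z$, an integrand $K_Z$ and a state $U_0+W$. The coefficients change by a term linear in $(Z,\nabla Z)$ plus $O(|Z|^2+|\nabla Z|^2)$.

The forms $\mathfrak b_Z$ are uniformly invertible. Otherwise G\aa rding's inequality and Rellich's theorem would produce, as $Z\to0$, a nonzero element of the kernel of $L$. So $\|W\|_{H^1}\leq C\|Z\|_{H^1}$, and
\begin{align*}
E(\tilde\Om)-E(\Om_0)&=\int_{\Om_0}(K_Z-K)(x,U_0,\nabla U_0)+\mathfrak b_0(W,\varphi)+O(\|Z\|_{H^1}^2),\\
\mathfrak b_0(W,\varphi)&=\int_{\Om_0}(f_Z-f)\varphi-(\mathfrak b_Z-\mathfrak b_0)(U_0+W,\varphi).
\end{align*}
H\"older's inequality, with $\varphi\in W^{1,10}$, yields
\[
E(\tilde\Om)-E(\Om_0)=\int_{\Om_0}(\mathsf T:\nabla Z+\mathsf T_0\cdot Z)+O(\|Z\|^2_{W^{1,5/2}}).
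\]
The entries of $\mathsf T$ are polynomials in $U_0,\varphi,\nabla U_0,\nabla\varphi$ with Lipschitz coefficients. Thus $|\mathsf T|^q\in W^{1,1}$, and the trace of $\mathsf T$ is in $L^q(\partial\Om_0)$, for all $q<\infty$. Small fields $Z\in C_c^\infty(\Om_0)$ do not change the domain, so $\dv\mathsf T=\mathsf T_0$. The linear term is therefore $\int_{\partial\Om_0}\mathsf T\nu\cdot Z$.

Now let $v=\tilde u-u$. The measure $\Delta v$ has locally bounded mass, so an integration by parts gives $\int_{B_{b}}|\nabla v|^2\leq Ct$. Take $\zeta\in C_c^\infty([0,1))$ with $\zeta(0)=1$, and set
\[
Z(x)=\zeta\big((1-u(x))/\sqrt t\,\big)\,\big(u(x)/\tilde u(x)-1\big)\,x .
\]
The map $I+Z$ preserves rays, has radial derivative $1+O(\sqrt t)$, and is uniformly bi-Lipschitz from $\Om_0$ onto $\tilde\Om$. Moreover $Z$ is supported in a layer of width $C\sqrt t$, where $|\nabla Z|\leq C(|\nabla v|+\sqrt t)$. As $\nabla v$ is $0$-homogeneous, $\|Z\|^2_{H^1}\leq Ct^{3/2}$, and so $\|Z\|^2_{W^{1,5/2}}\leq Ct^{6/5}$. Finally $Z=-vx+O(t^2)$ on $\partial\Om_0$. By homogeneity of $v$, the boundary integral can be written as an integral against $\m$.
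\end{proof}

\subsection{The curvature measure near a smooth family of faces}

We recall some facts on convex functions (see \cite{AAC} and \cite[Proposition 3.92]{AFP}). The set where $\dim\partial u\geq2$ is $\Hm$-null, hence $H$-null. The set $\mathcal E$ of \emph{edge points}, where $\partial u(x)$ is a nontrivial segment $[p,p']$, is countably rectifiable with normal $n=(p-p')/|p-p'|$. On it,
\begin{equation}\label{edge}
dH=\rho(u)\,\frac{(|p|+|p'|)\,\gamma}{|p-p'|}\,d\Hm,\qquad \gamma=1-\frac{p\cdot p'}{|p||p'|}.
\end{equation}
The rest of $D^2u$, its diffuse part, vanishes on sets of $\sigma$-finite $\Hm$ measure. On a set where $\nabla u$ coincides with a smooth map, it equals the derivative of that map.

Let $x_0$ be as in Theorem \ref{th:nec}. By the constant rank theorem, $\nabla u$ maps a neighborhood of $x_0$ onto a smooth $k$-manifold. We parametrize it by $p(s)$, with $s$ near $0$ in $\R^k$. Choose smoothly $x_*(s)\in\partial\Om_0$ with $x_*(0)=x_0$ and $\nabla u(x_*(s))=p(s)$. Each $p(s)$ is an exposed point of the polar body $\Om_0^\circ$. Set
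\[
C_s=\{x:\ p(s)\in\partial u(x)\},\qquad N_s=\{x:\ x\cdot Dp(s)=0\},\qquad \mathcal A(s,x)=-x\cdot D^2p(s).
\]
If $x\in C_s$, then $s$ maximizes $p(\cdot)\cdot x$, so $x\in N_s$ and $\mathcal A(s,x)\geq0$. Differentiating the relation $x\cdot Dp(s)=0$ near $x_0$ shows that $\mathcal A>0$ there, and that
\begin{equation}\label{hess}
D^2u=Dp\;\mathcal A^{-1}\,Dp^{T}.
\end{equation}
Let $\Lambda(s,x)$ be the least eigenvalue of $\mathcal A(s,x)$. For small $r>0$, define
\[
\mathcal C=\bigcup_{|s|\leq r}C_s,\qquad \mathcal C^0=\bigcup_{|s|\leq r}\{x\in C_s:\ \Lambda(s,x)<r\}.
\]
In the rest of this section, the constants $c,C>0$ do not depend on $r$ or $t$.

\begin{lemma}\label{l:measure}
We have $(H+\m)(\mathcal C)\leq Cr^k$ and $(H+\m)(\mathcal C^0)\leq Cr^{k+1}$.
\end{lemma}

\begin{proof}
Only bounded $x$ matter. Consider the $N$-manifold $Y=\{(s,x):|s|\leq r,\ x\in N_s\}$ and the map $\pi(s,x)=x$. Its Jacobian $J\pi$ is comparable to $|\det\mathcal A|$. The function $\Lambda$ is Lipschitz, and it increases at a rate at least $c$ along the lines of the field $\mathbf x=(0,x_*(s))$. Hence $\{\Lambda=0\}$ is a Lipschitz hypersurface of $Y$, and $\{0\leq\Lambda<r\}$ has measure at most $Cr^{k+1}$. This gives the bounds on $\m$.

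The diffuse part of $H$ vanishes on $\pi(\{\Lambda=0\})$. On $\{\Lambda>0\}$ the map $\pi$ is a local diffeomorphism. So \eqref{hess} gives the diffuse part of $D^2u$ on the corresponding points of $\mathcal C$. Since $|\mathcal A^{-1}|\det\mathcal A\leq C$, the diffuse part of $H$ obeys the same bounds as $\m$.

If $x\in\mathcal E\cap C_s$, then $p=p(s)$ is an endpoint of $\partial u(x)=[p,p']$. For small $x'$ we have
\[
p'\cdot(x_*+x')\leq u(x_*+x')\leq p\cdot(x_*+x')+C|x'|^2 .
\]
The choice $x'=c(p'-p)$ gives $x_*\cdot n\geq c|p-p'|$. By \eqref{edge}, $dH\leq C|x_*\cdot n|\,d\Hm$ at such points.

The set $\tilde{\mathcal E}=\{(s,x)\in Y:x\in\mathcal E\cap C_s\}$ is countably rectifiable, as one sees separately on $\{\Lambda=0\}$ and on $\{\Lambda>0\}$. By the area formula, $H(\pi(S))\leq C\int_SJ\pi\,|\mathbf x\cdot\tilde n|\,d\Hm$ for Borel sets $S\subset\tilde{\mathcal E}$, where $\tilde n$ is the normal to $\tilde{\mathcal E}$. Each line of $\mathbf x$ meets $\tilde{\mathcal E}$ at most once, because $\partial u(x+\tau x_*(s))=\{p(s)\}$ for $x\in C_s$ and $\tau>0$. Therefore $H(\pi(S))\leq Cr^k\sup_S\det\mathcal A$. As $\det\mathcal A\leq C\Lambda$, the lemma follows.
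\end{proof}

\subsection{Proof of Theorem \ref{th:nec}}

Assume that $x_0$ is reducible. By \eqref{hess} and the linearity of $\mathcal A$ in $x$, there are nonzero $\xi,\beta\in\R^k$ with $\mathcal A(0,x)\beta\in\R\xi$ for all $x\in N_0$. Since $\mathcal A(0,x_0)>0$, we may normalize $\xi\cdot\beta=1$. With $w=-D^2p(0)(\beta,\beta)$, we get
\[
\mathcal A(0,x)\beta=(w\cdot x)\,\xi\quad\text{for }x\in N_0,\qquad w\cdot x_0>0 .
\]
Where $\Lambda>0$, let $\lambda(s,x)=\min\{\mathcal A\sigma\cdot\sigma:\ \xi\cdot\sigma=1\}$. For $|s|\leq r$ and bounded $x\in N_s$, we have $\mathcal A\beta=(w\cdot x)\xi+O(r)$. Writing $\sigma=\beta+\sigma'$ with $\xi\cdot\sigma'=0$, we find $|\lambda-w\cdot x|\leq Cr+Cr^2/\Lambda$. Hence
\begin{equation}\label{lam}
|\lambda(s,x)-w\cdot x|\leq Cr\qquad\text{if }\Lambda(s,x)\geq r .
\end{equation}

\noindent{\it Step 1: the competitors.}
We denote by $\langle\cdot\rangle$ the mean over a phase $\vartheta\in[0,2\pi]$. The function
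\[
M(\kappa)=\Big\langle\max_{\tau\in\R}\big(\kappa\cos(\vartheta+\tau)-\tau^2/2\big)\Big\rangle
\]
is $1$-Lipschitz, and $M(0)=0$. Take $\psi\in C_c^\infty(\{|s|<r\})$ with $0\leq\psi\leq1$ and $\psi=1$ for $|s|\leq r/2$. Set
\[
\vartheta_s=\vartheta+\xi\cdot s/\sqrt t,\qquad p_t(s)=p(s)+t\big[\psi(s)\cos\vartheta_s-M(\psi(s))\big]w .
\]

Let $S$ be a compact set of extreme points of $\Om_0^\circ$, disjoint from $S_r=\{p(s):|s|\leq r\}$. Call $x$ \emph{good} if $x\notin\mathcal C^0$ and $\partial u(x)$ is a point or a segment with endpoints in $S\cup S_r$. Such endpoints are always extreme in $\Om_0^\circ$. By inner regularity and Lemma \ref{l:measure}, we can choose $S$ so that the set $G$ of good points satisfies
\begin{equation}\label{bad}
(H+\m)(\R^N\setminus G)\leq Cr^{k+1}.
\end{equation}
Let $\Om_t$ be the convex set with gauge
\[
u_t(x)=\max\Big\{\max_{|s|\leq r}p_t(s)\cdot x,\ \ \max_{p\in S}p\cdot x,\ \ (1-3b|w|t)\,u(x),\ \ |x|/b\Big\}.
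\]
Since $x_0$ is free, for small $r$ we have $|p(s)|<1/a$ for $|s|\leq r$, and $u>|x|/b$ on $\mathcal C\setminus\{0\}$. So $\Om_t$ is admissible for small $t$. The function $v_t=(u_t-u)/t$ satisfies $|v_t|\leq C|x|$.

\medskip\noindent{\it Step 2: expansion at a good point.}
Let $x\neq0$ be good, and let $p$ be an endpoint of $\partial u(x)$. Put $V(x,p)=0$ if $p\in S$. If $p=p(s)$, put
\[
V(x,p)=\max_{\tau\in\R}\big(\psi(s)(w\cdot x)\cos(\vartheta_s+\tau)-\lambda(s,x)\tau^2/2\big)-M(\psi(s))\,w\cdot x .
\]
We claim that, as $t\to0$, uniformly in $\vartheta$ and in bounded $\zeta\in\R^N$,
\begin{equation}\label{blow}
u_t(x+t\zeta)=u(x)+t\max_p\big(V(x,p)+p\cdot\zeta\big)+o(t),
\end{equation}
where $p$ runs over the endpoints.

Indeed, only the elements of $S\cup S_r$ close to an endpoint compete. Near $p(s)$, since $\mathcal A(s,x)>0$, only the parameters $s+\sqrt t\sigma$ with bounded $\sigma$ compete. They give the value
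\begin{equation}\label{val}
u(x)+t\Big(p(s)\cdot\zeta-\tfrac12\mathcal A\sigma\cdot\sigma+\big[\psi(s)\cos(\vartheta_s+\xi\cdot\sigma)-M(\psi(s))\big]w\cdot x\Big)+o(t),
\end{equation}
and maximizing in $\sigma$ gives $V$. The third term in $u_t$ is inactive, because $V\geq-2|w||x|>-3b|w|u(x)$. The fourth one is inactive if $x\in\mathcal C$. If $x\notin\mathcal C$, then $V=0$, and this term does not affect \eqref{blow} since it is at most $u$.

For $p=p(s)$ we have $\langle V\rangle=\lambda M(\psi\,w\cdot x/\lambda)-M(\psi)\,w\cdot x$. Thus $|\langle V\rangle|\leq2|\lambda-w\cdot x|$. By \eqref{lam}, on the support of $\m$,
\begin{equation}\label{mean}
|\langle V(x,p)\rangle|\leq Cr\,\mathbf 1_{\mathcal C}(x).
\end{equation}

\noindent{\it Step 3: the energy.}
By \eqref{bad}, \eqref{blow}, \eqref{mean} and Lemma \ref{l:measure}, $\limsup_{t\to0}\int|\langle v_t\rangle|\,d\m\leq Cr^{k+1}$. As $v_t$ is bounded, Lemma \ref{l:energy} and H\"older's inequality with $q=2k+2$ give
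\begin{equation}\label{F}
\limsup_{t\to0}\ t^{-1}\langle F(\Om_t)-F(\Om_0)\rangle\leq Cr^{k+1/2}.
\end{equation}

\noindent{\it Step 4: the perimeter.}
Let $\mathcal B_t=|\nabla u_t|-\nu\cdot\nabla u_t\geq0$, which tends to $0$ in $L^1_{loc}$. If $\mathcal R$ is a primitive of $\rho$, then
\begin{align}
P(\Om_t)-P(\Om_0)&=\int\nu\cdot\nabla\big(\mathcal R(u_t)-\mathcal R(u)\big)dx+\int\mathcal B_t\,\rho(u_t)\,dx\nonumber\\
&=-t\int v_t\,dH+\int\mathcal B_t\,d\m+o(t).\label{Pexp}
\end{align}

We first bound $\mathcal B_t$ on $O=\{x\in N_s:\ |s|\leq r/2,\ |x-x_*(s)|\leq c\}$. This is a compact set of smooth points with $\m(O)\geq cr^k$, on which \eqref{val} is uniform. For almost every $x\in O$, we have $\nabla u_t(x)=p(s+\sqrt t\sigma)+O(t)$, where $\sigma$ maximizes \eqref{val} with $\zeta=0$. If $|\sin\vartheta_s|\geq1/2$, this maximum exceeds the value at $\sigma=0$ by at least $ct$, so $|\sigma|\geq c$. The map $p/|p|$ is an immersion, since $x_*\cdot p=1$ and $x_*\cdot Dp=0$. Thus $\mathcal B_t(x)\geq ct$ for these phases, and for small $t$
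\begin{equation}\label{gain}
\Big\langle\int_O\mathcal B_t\,d\m\Big\rangle\geq c\,t\,r^k .
\end{equation}

We turn to the edges. Choose a unit vector $\mathbf e$ with $\mathbf e\cdot n\neq0$ at $H$-almost every edge point; almost every $\mathbf e$ will do. At such a good point $x$, label the endpoints so that $V:=V(x,p)\geq V':=V(x,p')$.

By \eqref{blow} and convexity, the line $x+\R\mathbf e$ contains an interval of length $t(V-V')/|\mathbf e\cdot(p-p')|+o(t)$, within $O(t)$ of $x$, on which the subgradients of $u_t$ are $p+o(1)$ and those of $u$ are $p'+o(1)$. On this interval $\mathcal B_t=|p|\gamma+o(1)$. The intervals attached to finitely many edge points of one line are disjoint from each other and from $O$ when $t$ is small.

Each edge point contributes at most $Ct\rho(u)\gamma/|\mathbf e\cdot(p-p')|$ to the main term. By the area formula and \eqref{edge}, the sum of these bounds on a line is integrable over the set of lines. Fatou's lemma therefore applies, and gives
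\[
\liminf_{t\to0}\Big\langle\frac1t\int_{\R^N\setminus O}\mathcal B_t\,d\m-\int_{\mathcal E\cap G}\frac{|p|\,(V-V')}{|p|+|p'|}\,dH\Big\rangle\geq0 .
\]
At these points $v_t=V+o(1)$, and
\[
-V+\frac{|p|\,(V-V')}{|p|+|p'|}=-\frac{|p'|V+|p|V'}{|p|+|p'|}.
\]
The right-hand side does not depend on the labeling, and it is linear in $(V,V')$. Its mean is thus bounded by \eqref{mean}. The same bound holds for $\langle v_t\rangle$, up to $o(1)$, at good points outside $\mathcal E$. From \eqref{Pexp}, \eqref{gain}, \eqref{bad} and Lemma \ref{l:measure}, we obtain
\[
\liminf_{t\to0}\ t^{-1}\langle P(\Om_t)-P(\Om_0)\rangle\geq cr^k-Cr^{k+1}.
\]
Together with \eqref{F}, this gives $\langle J(\Om_t)\rangle<J(\Om_0)$ if $r$, and then $t$, are small. This is a contradiction. \qed

\section{Construction of curved optimal shapes}\label{s:suf}

\subsection{A family of convex sets}

Fix a closed simplex $Q\subset\R^m$ containing $\{|y|\leq4\}$. Let $h_0,h'$ be smooth on the whole of $\Sk$. With the notation \eqref{normal}, set
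\[
\Om_0=\{(z,y):\ y\in\operatorname{int}Q,\ \ z\cdot\theta<h(\theta,y)\ \text{ for all }\theta\in\Sk\},\qquad \varpi=\sqrt{1+|h'|^2}.
\]

\begin{proposition}\label{p:main}
Assume that
\begin{itemize}
\item[a)] $A>0$ on $\Sk\times Q$, $\ |h'|\leq1/2$ and $h_0\geq\varpi$;
\item[b)] $h_0=\varpi$ on an open set $\Theta\subset\Sk$, possibly empty, which contains every reducible $\theta$.
\end{itemize}
Let $a=1$ and $\overline{\Om_0}\subset B_b$. Then there is $\delta\in C^\infty(\R^N)$ such that $\Om_0$ is the unique solution of \eqref{pb} for $J(\Om)=\int_\Om\delta-P(\Om)$.
\end{proposition}

By a), $\partial\Om_0$ consists of the smooth hypersurface $X(\Sk\times Q)$, which has rank $k$, and of $m+1$ flat \emph{walls} over the facets of $Q$. The tangent hyperplane along the face $X(\theta,Q)$ is at distance $h_0/\varpi$ from the origin, so $B_1\subset\Om_0$. For $\theta\in\Theta$, this face touches $\partial B_1$ at $X(\theta,y^*(\theta))$, where $y^*=-h'/\varpi$. The map $y^*$ is smooth on $\Sk$, and $|y^*|\leq1/2$. The set of reducible $\theta$ is compact, and we fix $\eta\in C_c^\infty(\Theta)$ equal to $1$ on it.

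We describe nearby hypersurfaces by their inward displacement $v(\theta,y)$, setting $X_v=X-v\,(\theta,0)$. Fix a smooth probability density $\chi$ supported in $\{|y|<1/2\}$, and define
\begin{equation}\label{ell}
\ell(\theta,y)=\int\big[v(\theta,y')+\partial_yv(\theta,y')\cdot(y-y')\big]\chi(y')\,dy',\qquad e=v-\ell .
\end{equation}
The function $\ell$ is affine in $y$. After an integration by parts, its coefficients are integrals of $v(\theta,\cdot)$ against fixed smooth kernels supported in $\{|y|<1/2\}$. If $v$ is convex in $y$, then $e\geq0$.

\subsection{The rigidity estimate}

\begin{lemma}\label{l:rigid}
There are $\eps_0,C>0$ with the following property. Let $v$ have $W^{1,\infty}$ norm at most $\eps\leq\eps_0$ on a neighborhood of $\Sk\times Q$, and let $X_v$ parametrize a part of the boundary of a convex set. Put $f_0(\theta)=v(\theta,y^*(\theta))$. Then $v$ is convex in $y$, $D^2f_0\geq-C$, and
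\[
\|v\|^2_{H^1(\Sk\times Q)}\leq C\Big(\int_{\Sk\times Q}(e+\ell^2)+\eps\int_{\Sk\times\partial Q}e+\int_{\Sk}\eta^2|Df_0|^2\Big).
\]
\end{lemma}

\begin{proof}
We may assume that $v$ is smooth, by approximating the convex set by smooth ones. The last term passes to the limit, because the gradients of a convergent sequence of uniformly semiconvex functions converge almost everywhere.

\medskip\noindent{\it Step 1: convexity.}
We have $D(Dh+h\theta)=A$. So $X_v$ has an outer normal with $z$-component $\theta+(A-v)^{-1}Dv$. Differentiating $X_v$ twice, we find the blocks of its second fundamental form with respect to this normal:
\begin{equation}\label{II}
\begin{aligned}
&\mathrm{II}_{yy}=\partial_y^2v,\qquad \mathrm{II}_{\theta\theta}=D^2v+O(1),\\
&\mathrm{II}_{\theta y_j}=D\partial_{y_j}v-(A_j-\partial_{y_j}v)(A-v)^{-1}Dv .
\end{aligned}
\end{equation}
This form is nonnegative. Hence $v$ is convex in $y$, and $D^2v\geq-C$. Set
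\[
d(\theta)=\int_Qe\,dy,\qquad \sigma(\theta)=\sup_{|y|\leq2}(|v|+|\partial_yv|),\qquad \mathcal D^2=\int_{\Sk\times Q}(e+\ell^2).
\]
Since $e$ is nonnegative and convex in $y$, we have $e+|\partial_ye|\leq Cd$ for $|y|\leq2$. As $d$ is bounded, $\|\sigma\|\leq C\mathcal D$, where $\|\cdot\|$ is the norm of $L^2(\Sk)$.

For $\zeta\in\R^m$ with $|\zeta|\leq1$, let $f_\zeta(\theta)=v(\theta,y^*(\theta)+\zeta)$ and $A^\zeta(\theta)=A(\theta,y^*(\theta)+\zeta)$. Define
\[
\mathcal N=\sup_{|\zeta|\leq1}\|Df_\zeta\|,\qquad W_\zeta=(A^\zeta)^{-1}Df_\zeta-(A^0)^{-1}Df_0 .
\]

\noindent{\it Step 2: we show that $\|W_\zeta\|^2\leq C\mathcal N\mathcal D$.}
Let $g_t=f_{t\zeta}$ for $t\in[0,1]$. We restrict \eqref{II} to the submanifold $(\theta,t)\mapsto(\theta,y^*(\theta)+t\zeta)$. Since $Dg_t=Dv+O(\sigma)$, we find that, for a constant $C_0$, the symmetric matrix
\[
\begin{pmatrix}D^2g_t+C_0I&\ A^{t\zeta}\,\partial_t\big((A^{t\zeta})^{-1}Dg_t\big)+O(\sigma)\\ *&\partial_t^2g_t\end{pmatrix}
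\]
is nonnegative. In particular $D^2g_t\geq-C_0$. Put $\bar g=\int_0^1g_t\,dt$ and $\kappa=\Delta\bar g+kC_0\geq0$. We have $\int_0^1\partial_t^2g_t\,dt\leq Cd$. So the Cauchy--Schwarz inequality gives
\begin{equation}\label{W}
|W_\zeta|\leq C\sqrt{\kappa d}+C\sigma .
\end{equation}

There is no pointwise bound on $\kappa$, but an integral one is enough. If $D^2\phi\geq-2C_0$ on $\Sk$, then
\[
\int|D\phi|^2\Delta\phi=-2\int D^2\phi(D\phi,D\phi)\leq4C_0\|D\phi\|^2 .
\]
We apply this to $\phi=\bar g$, $\bar g+g_0$ and $\bar g+g_1$. Each of them satisfies $\kappa\leq\Delta\phi+2kC_0$, so $\int|D\phi|^2\kappa\leq C\mathcal N^2$. Since $|W_\zeta|\leq C(|Dg_0|+|Dg_1|)$, we get $\int|W_\zeta|^2\kappa\leq C\mathcal N^2$. Multiplying \eqref{W} by $|W_\zeta|$ and integrating,
\[
\|W_\zeta\|^2\leq C\Big(\int|W_\zeta|^2\kappa\Big)^{1/2}\Big(\int d\Big)^{1/2}+C\|W_\zeta\|\,\|\sigma\|\leq C\mathcal N\mathcal D .
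\]

\noindent{\it Step 3: irreducibility is ellipticity.}
Let $\zeta_1,\dots,\zeta_m$ be the standard basis of $\R^m$. Consider on $\Sk$ the first order operator
\[
\mathcal P(\phi_0,\dots,\phi_m)=\Big(\eta D\phi_0,\ \big((A^{\zeta_j})^{-1}D\phi_j-(A^0)^{-1}D\phi_0\big)_{1\leq j\leq m}\Big).
\]
Its symbol is injective. Indeed, let $(c_0,\dots,c_m)\neq0$ be in its kernel at $(\theta,\xi)$, with $\xi\neq0$. Then $c_j(A^{\zeta_j})^{-1}\xi=c_0(A^0)^{-1}\xi$ for all $j$. So all the $c_j$ are nonzero, and $\eta(\theta)=0$. The vector $\beta=(A^0)^{-1}\xi$ satisfies $A(\theta,y)\beta\in\R\xi$ for $m+1$ affinely independent values of $y$, hence for all $y$. Then $\theta$ is reducible and $\eta(\theta)=1$, a contradiction.

G\aa rding's inequality for $\mathcal P^*\mathcal P$ reads $\|\phi\|_{H^1}^2\leq C(\|\mathcal P\phi\|^2+\|\phi\|^2)$. Applied to $(f_0,f_{\zeta_1},\dots,f_{\zeta_m})$, it gives
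\[
\|Df_0\|^2\leq C\big(\mathcal N\mathcal D+\mathcal D^2+\|\eta Df_0\|^2\big).
\]
By Step 2, we also have $\mathcal N^2\leq C\|Df_0\|^2+C\mathcal N\mathcal D$. Therefore
\begin{equation}\label{Nb}
\mathcal N^2\leq C\big(\mathcal D^2+\|\eta Df_0\|^2\big).
\end{equation}

\noindent{\it Step 4: extension to $Q$.}
The coefficients of $\ell$ are integrals of $f_\zeta$ over $|\zeta|\leq1$, against kernels which are smooth in $(\theta,\zeta)$. So $\|D\ell(\cdot,y)\|\leq C(\mathcal N+\mathcal D)$ for all $y\in Q$. For fixed $y$, since $e\geq0$ and $\Delta v\geq-C$ on $\Sk$,
\[
\|Dv\|^2=\int Dv\cdot D\ell-\int e\,\Delta v\leq\|Dv\|\,\|D\ell\|+C\int_{\Sk} e .
\]
For fixed $\theta$, since $e\,\Delta_ye\geq0$,
\[
\int_Q|\partial_ye|^2\leq\int_{\partial Q}e\,|\partial_ye|\leq C\eps\int_{\partial Q}e .
\]
Finally $\int_{\Sk\times Q}(v^2+|\partial_y\ell|^2)\leq C\mathcal D^2$. These bounds and \eqref{Nb} prove the lemma.
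\end{proof}

\subsection{Proof of Proposition \ref{p:main}}

In Steps 1 to 4, $\Om$ is an admissible set in a small Hausdorff neighborhood $\mathcal U$ of $\Om_0$. We write $Q_\tau=(1-\tau)Q$. We will choose first $\tau>0$, and then $\mathcal U$.

\medskip\noindent{\it Step 1: straightening the walls.}
Let $y^0,\dots,y^m$ be the vertices of $Q$, and let $\gamma_i(y)$ be the barycentric coordinates. Fix a closed disc $\Delta_i$ of dimension $N-1$ in the relative interior of the wall $\{\gamma_i=0\}$. Near $\Delta_i$, the set $\Om$ is $\{\gamma_i>w_i(x')\}$, where $x'$ is the orthogonal projection on the wall and $w_i$ is convex and small.

As in \eqref{ell}, let $\alpha_i(x')$ be an average of the tangent affine functions of $w_i$, with a fixed smooth density supported in the interior of $\Delta_i$. Then $\Om\subset\{\gamma_i>\alpha_i\}$. The family $\alpha=(\alpha_i)$ is a small finite-dimensional parameter, whose components are integrals of the $w_i$ against fixed test functions. The projective map
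\[
\Phi_\alpha(z,y)=\frac{\big(z,\ y-\sum_i\alpha_iy^i\big)}{1-\sum_i\alpha_i}
\]
is close to the identity on $B_{2b}$, where it preserves convexity. It satisfies $\gamma_i\circ\Phi_\alpha=(\gamma_i-\alpha_i)/(1-\sum_j\alpha_j)$. Hence $\hat\Om=\Phi_\alpha(\Om)$ is contained in $\{y\in Q\}$.

Let $\Om'$ be the intersection of the supporting half-spaces of $\hat\Om$ at its boundary points with $y\in Q_\tau$. It contains $\hat\Om$, and has the same boundary over $Q_\tau$. As $\Om\to\Om_0$, this family of half-spaces converges to the family $\{z\cdot\theta\leq h(\theta,y)\}$, $\theta\in\Sk$. The intersection of the latter has a smooth boundary over a neighborhood of $Q$.

When convex sets converge, their normals converge locally uniformly along the smooth part of the limit. So, over a neighborhood of $Q$, $\partial\Om'$ is parametrized by some $X_v$. The $W^{1,\infty}$ norm $\eps$ of $v$ is as small as we wish if $\mathcal U$ is small enough.

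\medskip\noindent{\it Step 2: the perimeter.}
Below, $\Xi$ denotes a linear form which does not depend on $\Om$ and may change from line to line. Until $\tau$ is chosen, the constants do not depend on it.

The perimeter is monotone on convex sets, so $P(\Om)\leq P\big(\Phi_\alpha^{-1}(\Om'\cap\{y\in Q\})\big)$. This last perimeter is the sum of three terms: a smooth function of $\alpha$, an integral over $\Sk\times Q$ of a smooth function of $(\theta,y,\alpha,v,\nabla v)$, and an integral over the facets of $\Sk\times\partial Q$ of a smooth function of $(\theta,y,\alpha,v)$. Taylor's formula and the trace inequality give
\[
P(\Om)-P(\Om_0)\leq-\mu(v)+\Xi(\alpha)+C\big(\|v\|_{H^1}^2+|\alpha|^2\big).
\]
Here $-\mu(v)$ is the first variation of $P$ at $\Om_0$ for the displacement $-v\,(\theta,0)$. It has the form
\[
\mu(v)=\int_{\Sk\times Q}\mu_0v+\int_{\Sk\times\partial Q}\mu_1v,\qquad \mu_0\geq0,\quad\mu_1\geq c_0>0,
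\]
with densities which are smooth in $\theta$.

Indeed, $\mu_0$ is a positive multiple of the mean curvature. At an edge, let $\nu_1$ and $\nu_2$ be the normals of the curved part and of the wall, and let $\varsigma\in(0,\pi)$ be their angle. The two outer conormals add up to $\tan(\varsigma/2)(\nu_1+\nu_2)$, while $(\theta,0)\cdot\nu_1>0$ and $(\theta,0)\cdot\nu_2=0$. This gives the bound on $\mu_1$. In particular, $\mu(v)\geq\mu(\ell)+c_0\int_{\Sk\times\partial Q}e$.

\medskip\noindent{\it Step 3: using rigidity.}
For $\theta$ near the support of $\eta$, the line $t\mapsto X(\theta,y^*)-t(\theta,0)$ crosses $\partial B_1$ transversally at $t=0$. So it crosses $\Phi_\alpha(\partial B_1)$ at a point $t=\phi(\alpha,\theta)$, where $\phi$ is smooth and $\phi(0,\cdot)=0$.

Since $B_1\subset\Om$, the function $\phi-f_0$ is nonnegative near the support of $\eta$. It is also uniformly Lipschitz and semiconcave. Hence $|D(\phi-f_0)|^2\leq C(\phi-f_0)$ almost everywhere on this support. As $f_0\geq\ell(\theta,y^*)$,
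\[
\int\eta^2|Df_0|^2\leq-C\int\eta^2\,\ell(\theta,y^*)+\Xi(\alpha)+C'|\alpha|^2 .
\]
With Lemma \ref{l:rigid} and Step 2, we obtain fixed constants $C_1,C_2$ such that, for small $\eps$,
\begin{align*}
P(\Om)-P(\Om_0)\leq{}&-\mu(\ell)-C_1\int\eta^2\,\ell(\theta,y^*)+C_2\int_{\Sk\times Q}e-\frac{c_0}2\int_{\Sk\times\partial Q}e\\
&+\Xi(\alpha)+C\big(\|\ell\|_{L^2}^2+|\alpha|^2\big).
\end{align*}

Take $\chi_\tau\in C_c^\infty(\operatorname{int}Q_\tau)$, nonnegative and equal to $1$ on $Q_{2\tau}$. By convexity, $e(\theta,ty)\leq e(\theta,y)+e(\theta,0)$ for $t\in[0,1]$, and $e(\theta,0)\leq C\int_{|y|\leq1}e$. So, for small $\tau$,
\[
\int_Qe\leq2\int_Q\chi_\tau e+C\tau\int_{\partial Q}e .
\]
We fix $\tau$ such that the last term, multiplied by $C_2$, is absorbed by $-\frac{c_0}2\int_{\partial Q}e$. The remaining terms $\mu(\ell)$, $\int\eta^2\ell(\theta,y^*)$ and $\int\chi_\tau e$ are linear in $v$, and they have smooth kernels. Hence there is $\lambda\in C_c^\infty(\Sk\times\operatorname{int}Q_\tau)$, independent of $\Om$, with
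\begin{equation}\label{key}
P(\Om)-P(\Om_0)\leq\int\lambda v+\Xi(\alpha)+C\big(\|\ell\|_{L^2}^2+|\alpha|^2\big).
\end{equation}

\noindent{\it Step 4: the potential.}
Near $X(\Sk\times Q_\tau)$ we use the coordinates $(\theta,y,t)\mapsto X(\theta,y)-t(\theta,0)$, with Jacobian $\mathcal J$. Let $\delta_1=-\lambda/\mathcal J$, multiplied by a cutoff in $t$ which equals $1$ near $0$. Then $\int\lambda v=\int_{\hat\Om}\delta_1-\int_{\Om_0}\delta_1$.

Let $\mathcal K$ be a compact neighborhood of the support of $\delta_1$, of $X(\Sk\times Q_\tau)$ and of the discs $\Delta_i$, which meets $\partial\Om_0$ only at smooth points. The function $(\delta_1\circ\Phi_\alpha)\det\nabla\Phi_\alpha-\delta_1$ depends smoothly on $\alpha$, is $O(|\alpha|)$, and is supported in $\mathcal K$. Comparing its integrals over $\Om$ and over $\Om_0$, we get
\[
\int\lambda v=\int_\Om\delta_1-\int_{\Om_0}\delta_1+\Xi(\alpha)+O\big(|\alpha|^2+|(\Om\triangle\Om_0)\cap\mathcal K|^2\big).
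\]
We insert this in \eqref{key}. The resulting linear form $\Xi(\alpha)$ is a sum of integrals of the $w_i$ against test functions. As above, it equals $\int_\Om\delta_2-\int_{\Om_0}\delta_2$ for a smooth $\delta_2$ supported near the discs.

By a partition of unity, there is a smooth function $\delta_3$ which is negative in $\Om_0$, positive outside $\overline{\Om_0}$, and satisfies $|\delta_3|\geq\operatorname{dist}(\cdot,\partial\Om_0)$ on $\mathcal K$. Put
\[
\mathcal I(\Om)=\int_\Om\delta_3-\int_{\Om_0}\delta_3=\int_{\Om\triangle\Om_0}|\delta_3| .
\]
Up to a constant, $\mathcal I(\Om)$ bounds $|(\Om\triangle\Om_0)\cap\mathcal K|^2$ and $\int_{\Delta_i}w_i^2$, hence also $|\alpha|^2$. It also bounds the squared $L^2$ norm of the displacement of $\partial\Om$ over $\Sk\times\{|y|\leq1/2\}$. This displacement differs from $v$ by $O(|\alpha|)$, so $\|\ell\|^2_{L^2}\leq C\mathcal I(\Om)$. Therefore
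\begin{equation}\label{final}
P(\Om)-P(\Om_0)\leq\int_\Om(\delta_1+\delta_2)-\int_{\Om_0}(\delta_1+\delta_2)+C_3\,\mathcal I(\Om)\qquad\text{for }\Om\in\mathcal U.
\end{equation}

\noindent{\it Step 5: conclusion.}
By Blaschke's selection theorem, $\mathcal I$ has a positive lower bound on the admissible sets outside $\mathcal U$. The other terms of \eqref{final} are bounded. So, after increasing $C_3$, \eqref{final} holds for every admissible set. With $\delta=\delta_1+\delta_2+(C_3+1)\delta_3$, we get $J(\Om)-J(\Om_0)\geq\mathcal I(\Om)$. This is positive unless $\Om=\Om_0$. \qed

\subsection{Proof of Theorem \ref{th:suf}}

Write $\omega$ in the form \eqref{normal}, with $x_0=X(\theta_0,0)$. After an affine change of the variable $z$, the section $y=0$ osculates the unit sphere at $\theta_0$. This means that $h_0=1+O(|\theta-\theta_0|^3)$. Extend $h'$ smoothly to $\Sk$.

For small $r$, let $\chi_r$ be a cutoff at scale $r$, with values in $[0,1]$, supported in $\{|\theta-\theta_0|\leq r\}$ and equal to $1$ near $\theta_0$. Set $\kappa=1+r^{5/2}$ and
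\[
\tilde h'=r^2h',\qquad\tilde\varpi=\sqrt{1+|\tilde h'|^2},\qquad \tilde h_0=\tilde\varpi+\chi_r\,(\kappa h_0-\tilde\varpi).
\]
On the support of $\chi_r$ we have $\kappa h_0-\tilde\varpi=r^{5/2}+O(r^3)>0$. The first and second derivatives of this function are $O(r^2)$ and $O(r)$ there. Hence $\|\tilde h_0-1\|_{C^2}=O(r^{1/2})$, and a) holds for small $r$.

Condition \eqref{red} is closed as long as $A_0$ is positive definite, and it is unchanged when $A_1,\dots,A_m$ are multiplied by $r^2$. It fails at $\theta_0$ for the original functions. So, for small $r$, it fails for the new functions on the support of $\chi_r$. Thus b) holds, with $\Theta$ the complement of this support.

The set $\Om_0$ is close to $\{|z|<1\}\times Q$, so it lies in a ball whose radius depends only on $N$. Proposition \ref{p:main} applies. For $\theta$ near $\theta_0$ we have $\tilde h_0>\tilde\varpi$, so the corresponding faces touch neither sphere. Moreover $\tilde h(\theta,y)=\kappa h(\theta,r^2y/\kappa)$ for these $\theta$. Hence the map $(z,y)\mapsto(\kappa z,\kappa r^{-2}y)$ sends a neighborhood of $x_0$ in $\omega$ onto an open set of free smooth points of $\partial\Om_0$. \qed

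\section{Application to the number of nonzero curvatures}\label{s:app}

\begin{proof}[Proof of Corollary \ref{cor}]
Condition \eqref{red} is trivially true if $k=1$ or $m=0$. It is also true if $m=1$, since $A_0^{-1}A_1$ is diagonalizable. By Theorem \ref{th:nec}, a constant rank $k\geq1$ on an open set of free smooth points must satisfy $2\leq k\leq N-3$. The maximum of the rank over all free smooth points is attained on an open set. This proves i), and the necessity in ii).

Conversely, let $k\geq2$ and $m\geq2$. Take $h_0=1$. Choose $h'$ such that, at some $\theta_0$, $A_1=\operatorname{diag}(1,\dots,k)$ and all the entries of $A_2$ equal $1$. These two matrices have no common eigenvector. For small $y$, \eqref{normal} defines a convex hypersurface of rank $k$, and Theorem \ref{th:suf} applies at $X(\theta_0,0)$. This proves ii).

For iii), take $h_0=2$, and look for $h_1,\dots,h_m$ in the space $\mathcal Q$ of quadratic forms restricted to $\Sk$. For each $\theta$, the map $h_j\mapsto A_j(\theta)$ sends $\mathcal Q$ onto the symmetric matrices on $\theta^\perp$. Consider the triples $(\theta,\R\beta,h')$ which satisfy \eqref{red}. They form a vector bundle over a manifold of dimension $2k-1$, and the fibers have codimension $m(k-1)$ in $\mathcal Q^m$.

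If $N\geq7$ and $2\leq k\leq N-4$, then either $m\geq4$, or $m=3$ and $k\geq3$. In both cases $m(k-1)>2k-1$. The projection of the bundle to $\mathcal Q^m$ then has measure zero. A small $h'$ outside this projection satisfies the assumptions of Proposition \ref{p:main}, with $\Theta=\emptyset$ and $h_0>\varpi$ everywhere. The boundary of $\Om_0$ touches neither sphere.
\end{proof}

\begin{remark}
In the first possible dimension, $N=5$, an explicit irreducible germ is the graph
\[
x_5=\frac{(1-y_1)z_1^2-2y_2z_1z_2+(1+y_1)z_2^2}{1-y_1^2-y_2^2}
\]
at the origin. It is a piece of the classical cubic of singular symmetric $3\times3$ matrices. It is convex and has rank two. On the leaf $z=0$, the inverse of $\mathrm{II}$ is proportional to $\left(\begin{smallmatrix}1+y_1&y_2\\y_2&1-y_1\end{smallmatrix}\right)$, and these matrices have no common eigenvector. So an affine image of this germ is a free part of an optimal shape.
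\end{remark}

\begin{remark}\label{rk:cyl}
Theorem \ref{th:nec} does not follow from the finite-dimension property of \cite{LNP}. Let $u$ be the gauge of the cylinder $\{x_1^2+\dots+x_{N-1}^2<1,\ |x_N|<1\}$. If $u\pm tv$ are convex for some $t>0$, then $v$ is linear on the cones over the two bases and over each ruling. Such functions $v$ form a space of dimension at most $2N$. Yet the lateral boundary has rank $N-2$. So, when $a<1$ and $b>\sqrt2$, the cylinder solves none of the problems \eqref{pb}.
\end{remark}

\end{document}
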